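# A Square-Root Law for the Memorization of Firing Sequences by a Recurrent Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many bits a recurrent network of $L$ threshold neurons with real weights can recall in $N\gg L$ time steps. We consider two modes of recall. In the first mode, the network runs autonomously through a periodic firing sequence. In the second mode, an external reader may set the state of the network before every step.

The main result is an upper bound of $(1+o(1))\sqrt{2N/L}$ bits per connection, which holds in both modes for $N\gg L\log^2L$. In the second mode, the bound is attained, including its constant, as long as $N\ll L^3$. In the first mode, it is attained up to a constant factor by single-pass Hebbian learning in a prewired network. In consequence, if the firing of only $K=o(L/\log L)$ neurons is prescribed at random, the longest memorizable sequence has length $\Theta(L^3/K^2)$.

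## I. Introduction

In this paper, we determine how the capacity of a recurrent network of threshold neurons grows with the length of its firing sequence.

Our starting point is the work of Murer and Loeliger [1], who prescribe the firing of all $L$ neurons at random. They memorize sequences of length $N$ of order $L/\ln L$ in a single pass, and of length $N=L$ in multiple passes. The latter gives a capacity of at least a constant number of bits per connection. However, such a network can run for much longer than $L$ steps without repeating itself, and some of its neurons may be left unprescribed. Does a longer firing sequence hold more bits, and if so, how many?

The classical counting arguments do not answer this question. On $N\gg L$ inputs that are fixed in advance, the neurons reveal only $O(\log(N/L))$ bits per connection [2]. But in a recurrent network the inputs depend on the weights, so this bound does not apply. What remains are the trivial bound of $LN$ bits and the bound of about $L^3$ bits from counting all networks [3].

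The closest earlier constructions simulate finite automata [4]–[6]. They realize $m$ states with $O(\sqrt m)$ neurons, which amounts to $O(\log L)$ bits per connection. Sequence learning with hidden neurons is studied in [7]. Far longer cycles are constructed in [8], [9], but their content cannot be prescribed.

We show that the capacity is of order $\sqrt{N/L}$ bits per connection, from $N=L\log^2L$ up to $N$ of order $L^3$. If the network may be cued at every step, we also find the exact constant, which is $\sqrt2$.

Several tools are borrowed. Lemma 1 is a version of the decompositions of hyperplane arrangements in [10], [11] and of the halfspace containers in [12]. We combine it with reweighting in the manner of Clarkson [13]. Lemma 2 uses an argument of Odlyzko [14] and a comparison with a planted distribution as in [15]. Storing data in the digits of a weight is familiar from networks with analog activations [16], [17].

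Sections II and III define the network and the modes of recall. The main result is stated in Section IV and proved in Sections V and VI. Section VII constructs the autonomous network, Section VIII derives the resulting capacities, and Section IX concludes.

## II. The Network Model

As in [1], neuron $\ell\in\{1,\ldots,L\}$ has a weight vector $w_\ell\in\mathbb R^L$ and a threshold $\theta_\ell\in\mathbb R$. Its response to $y\in\{0,1\}^L$ is

$$\xi_\ell(y):=\begin{cases}1,&\text{if }\langle y,w_\ell\rangle\ge\theta_\ell\\0,&\text{otherwise,}\end{cases}$$

and the response of the network is $\Xi(y):=(\xi_1(y),\ldots,\xi_L(y))$. Throughout, logarithms are to base 2, and

$$d:=L+1,\qquad \alpha:=N/L .$$

The model in [1] also adds a disturbance of magnitude at most $\eta$ to each inner product. Our upper bounds are proved for $\eta=0$ and thus hold for every $\eta$. Our constructions have integer weights and thresholds, so they tolerate any $\eta<1/2$ once the thresholds are lowered by $1/2$.

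We will use the following consequence of Cover's count [2]. On $m\ge d$ given inputs, the number of response patterns of a neuron is at most

$$(em/d)^d. \tag{1}$$

In particular, there are at most $2^{d^2}$ different neurons on $\{0,1\}^L$.

## III. Modes of Recall

The first mode is *autonomous recall*. A matrix $A\in\{0,1\}^{L\times N}$ with columns $a_0,\ldots,a_{N-1}$ is *memorizable* if some network satisfies

$$\Xi(a_t)=a_{(t+1)\bmod N}\quad\text{for all }t.$$

Started in any column, this network repeats $A$ forever. We define

$$C(L,N):=\log\big|\{A\in\{0,1\}^{L\times N}: A\text{ is memorizable}\}\big|.$$

A matrix $B\in\{0,1\}^{K\times N}$ is *memorizable with $L$ neurons* if it forms the first $K$ rows of a memorizable $A$. These $K$ neurons are *visible*, and the others are *hidden*. Note that the network must deliver one column of $B$ at every time step.

The second mode is *cued recall*. A *reader* is a deterministic rule that chooses cues $y_1,\ldots,y_N\in\{0,1\}^L$, where $y_t$ may depend arbitrarily on $\Xi(y_1),\ldots,\Xi(y_{t-1})$. The $N$ responses form the *transcript*. Let $C_{\rm cued}(L,N)$ be the logarithm of the number of transcripts that can occur, over all networks, for the best reader.

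A reader can start from a fixed vector and feed each response back as the next cue. Hence

$$C(L,N)\le C_{\rm cued}(L,N)+L. \tag{2}$$

## IV. The Square-Root Law – Main Result

**Theorem 1 (Upper Bound).** *For all integers $L,N,\Delta\ge1$, and with $\kappa:=\lceil\log(6d^3N)\rceil$,*

$$C_{\rm cued}(L,N)\le L\sqrt{2dN\,(1+\kappa/\Delta)}+2Ld(\Delta+\kappa). \tag{3}$$

Note that $\kappa=O(\log L+\log\alpha)$ for $\alpha\geq 1$. If $L\to\infty$ and $\alpha/\log^2L\to\infty$, we can choose $\Delta$ with $\kappa\ll\Delta\ll\sqrt\alpha$, and (3) becomes

$$C_{\rm cued}(L,N)\le(1+o(1))\,L^2\sqrt{2\alpha}. \tag{4}$$

This bound is sharp.

**Theorem 2 (Capacity of Cued Recall).** *If $L\to\infty$, $\alpha/\log^2L\to\infty$, and $\alpha/L^2\to0$, then*

$$C_{\rm cued}(L,N)=(1+o(1))\,L^2\sqrt{2\alpha}.$$

The following picture motivates both proofs. To reveal the $i$-th binary digit of its weights, a neuron must be brought within about $2^{-i}$ of its threshold. This uses up about $i$ of the $L$ bits of the cue. Reading $b$ digits of all $L^2$ weights thus uses $L^2b^2/2$ cue bits, and only $LN$ are available.

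## V. Proof of Theorem 1

We prove Theorem 1 by giving every transcript a short description.

A function $f:\{0,1\}^L\to\{0,1,?\}$ is a *sketch* of the neuron $\xi$ if $f(y)\in\{\xi(y),?\}$ for all $y$.

**Lemma 1.** *For every probability distribution $\mu$ on $\{0,1\}^L$ and every integer $r\ge1$, there is a list of at most $(6d^3r)^d$ functions that contains, for every neuron, a sketch $f$ with $\mu(\{y:f(y)=\,?\})\le1/r$.*

Lemma 1 is proved in Appendix A. We take $r:=2^\Delta N$ and fix one such list for each $\mu$. An entry of a list is specified by $d(\Delta+\kappa)$ bits.

Now fix a reader and a network, and let $y_1,\ldots,y_N$ be the resulting cues. We maintain a mass $\omega(y)$ on each $y\in\{0,1\}^L$, initially equal to 1. In round $j=1,\ldots,J$, we do the following for $\ell=1,\ldots,L$ in turn.

1. Let $\mu$ be proportional to the current $\omega$. From the list for $\mu$, select a sketch $f_{j,\ell}$ of $\xi_\ell$ as in Lemma 1.
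2. Multiply $\omega(y)$ by $2^\Delta$ for all $y$ with $f_{j,\ell}(y)=\,?$.

The masses depend on the network only through the selected entries. Therefore the sketches of the first $j$ rounds can be reconstructed from $jh$ bits, where

$$h:=Ld(\Delta+\kappa).$$

Let $u_j$ be the number of pairs $(t,\ell)$ with $f_{j,\ell}(y_t)=\,?$. For each $j$, the transcript has a description of $jh+u_j$ bits. Indeed, a decoder who knows $f_{j,1},\ldots,f_{j,L}$ can simulate the reader, consuming one further bit whenever a sketch returns "?".

We now show that one of these descriptions is short. Each of the $LJ$ updates multiplies the total mass by at most $1+2^\Delta/r=1+1/N$. At the end, we thus have

$$\omega(y_t)\le2^L(1+1/N)^{LJ},\qquad t=1,\ldots,N.$$

Taking logarithms and summing over $t$ yields

$$\Delta\sum_{j=1}^Ju_j\le LN+2LJ. \tag{5}$$

Choose $J:=\lceil J_0\rceil$ with $J_0:=\sqrt{2LN/(h\Delta)}$. Bounding the minimum by the average and using (5), we obtain

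$$
\begin{aligned}
\min_{1\le j\le J}\,(jh+u_j)&\le\frac{h(J+1)}2+\frac{LN}{\Delta J}+2L\\
&\le\frac{hJ_0}2+\frac{LN}{\Delta J_0}+h+2L\\
&=L\sqrt{2dN(1+\kappa/\Delta)}+h+2L.
\end{aligned}\tag{6}
$$

Let $R$ be the right-hand side of (6). Every transcript is determined by an index $j\le J$ and a string of $\lfloor R\rfloor$ bits, padded if necessary. There are thus at most $J2^R$ transcripts. Since $J\le N$, we have $2L+\log J\le2L+\kappa\le h$, and (3) follows. ∎

## VI. Proof of Theorem 2

By (4), it remains to prove the lower bound. We store $S$ long digits in each weight and read them in $S$ stages. In each stage, the cues are chosen so that the digits already read are easy to cancel for many neurons at once. Such cues exist by the following lemma, which is proved in Appendix B.

**Lemma 2.** *Fix $0<\varepsilon<1$. Let $q$ be a prime, let $q^m\le2^{(1-\varepsilon)n}$, and let $H$ be uniformly distributed on $\mathbb F_q^{m\times n}$. With probability tending to 1 as $n,q\to\infty$, uniformly in $m$, the kernel of $H$ contains $\lfloor(1-\varepsilon)n\rfloor$ vectors from $\{0,1\}^n$ that are linearly independent over $\mathbb F_q$.*

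### A. The Weights

Fix $0<\varepsilon<1/4$, and let $S:=\lceil\varepsilon^{-2}\rceil$ and $n:=\lfloor(1-\varepsilon)L\rfloor$. By Bertrand's postulate, there is a prime $q$ such that $\beta:=\log q$ satisfies

$$S\beta=(1-4\varepsilon+o(1))\sqrt{2\alpha}. \tag{7}$$

Then $\log L\ll\beta\ll L$. Let $g:=\lceil\log(nq)\rceil$ and $Q:=2^g$.

The first $n$ positions of a cue are *data positions*. The remaining positions are divided into *slots* of $g+S\lceil\log n\rceil=(1+o(1))\beta$ positions each, and any leftovers are unused. The slots are indexed by pairs $(c,i)$ with $1\le c\le2S$ and $1\le i\le I$, where

$$I=(1+o(1))\frac{\varepsilon L}{2S\beta}.$$

A *team* consists of one neuron for each label $(c_1,\ldots,c_S;i)$ with distinct $c_1,\ldots,c_S\in\{1,\ldots,2S\}$ and $1\le i\le I$. A team has $O(L/\beta)=o(L)$ members. We can therefore arrange $L'=(1-o(1))L$ neurons in teams, and we ignore the others.

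Neuron $\ell$ with label $(c_1,\ldots,c_S;i)$ stores vectors $h_{\ell,1},\ldots,h_{\ell,S}\in\{0,\ldots,q-1\}^n$. Its weights on the data positions are

$$\sum_{s=1}^SQ^{S-s}h_{\ell,s}.$$

For each $s$, its weights on slot $(c_s,i)$ are

$$-2^eQ^{S-s}\quad(0\le e<g)\qquad\text{and}\qquad-2^eq\,Q^{S-s'}\quad(s'<s,\ 0\le e<\lceil\log n\rceil). \tag{8}$$

All its other weights and its threshold are zero.

### B. The Reader

At the start of stage $s$, the reader knows $h_{\ell,s'}$ for all $\ell$ and all $s'<s$.

Partition each team according to the values of $c_{s'}$ for $s'\ne s$. Each part has $(S+1)I$ members. Their slots $(c_s,i)$ are distinct, and no member has a nonzero weight on the slot $(c_s,i)$ of another member. Split each part into as few *groups* as possible of size at most $\lfloor(1-\varepsilon)n/(s\beta)\rfloor$. The total number of groups in stage $s$ is at most

$$(1+o(1))\,\beta\left(\frac{s}{(1-\varepsilon)^2}+\frac2\varepsilon\right). \tag{9}$$

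The groups are read one after another. For a given group, let $H$ have the rows $h_{\ell,s'}$ with $\ell$ in the group and $s'<s$. Suppose that the data positions carry a vector $y\in\{0,1\}^n$ with $Hy\equiv0\pmod q$. All slots other than the members' slots $(c_s,i)$ are set to zero.

For $s'<s$, the number $\langle h_{\ell,s'},y\rangle$ is a known multiple of $q$ below $nq$. The reader cancels its contribution with the second set of weights in (8). With the first set, it subtracts $Q^{S-s}x_\ell$ for an integer $0\le x_\ell<Q$ of its choice. The input to neuron $\ell$ is then

$$Q^{S-s}\big(\langle h_{\ell,s},y\rangle-x_\ell\big)+\sum_{s'>s}Q^{S-s'}\langle h_{\ell,s'},y\rangle .$$

The last sum lies in $[0,Q^{S-s})$. Hence neuron $\ell$ fires if and only if $\langle h_{\ell,s},y\rangle\ge x_\ell$. By bisection, $g$ cues determine $\langle h_{\ell,s},y\rangle$ for all members of the group simultaneously.

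Call the group *good* if $H$ has $r:=\lfloor(1-\varepsilon)n\rfloor$ independent binary kernel vectors. In this case, the reader uses the lexicographically first such $r$-tuple. Each $h_{\ell,s}$ is then determined by $n-r$ further coordinates, whose positions the reader knows. For the moment, we supply these coordinates as *advice*. If the group is not good, we supply all $n$ coordinates as advice.

By (9) and (7), the total number of cues is at most

$$(1+o(1))\,ng\beta\sum_{s=1}^S\left(\frac{s}{(1-\varepsilon)^2}+\frac2\varepsilon\right)\le(1+6\varepsilon+o(1))\frac{L(S\beta)^2}{2}.$$

This is less than $N$ for large $L$, because $(1+6\varepsilon)(1-4\varepsilon)^2<1$.

### C. Removing the Advice

Let $M:=L'nS$, and choose the stored vectors uniformly among all $q^M$ possibilities. The groups do not depend on this choice, and each matrix $H$ satisfies the hypothesis of Lemma 2. The expected fraction of pairs $(\ell,s)$ whose group is not good is therefore $o(1)$.

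By Markov's inequality, at least half of the choices need no more than $(\varepsilon+o(1))M$ symbols of advice. We pad the advice to this length. Some advice string is then shared by at least $\frac12q^{(1-\varepsilon-o(1))M}$ choices.

Build this string into the reader. The reader recovers each of these choices from its transcript, so their transcripts are distinct. Thus

$$C_{\rm cued}(L,N)\ge\big((1-\varepsilon)^2(1-4\varepsilon)-o(1)\big)L^2\sqrt{2\alpha}.$$

Letting $\varepsilon\to0$ completes the proof. ∎

## VII. Autonomous Recall with Hidden Neurons

The reader of Section VI needs a large memory and much computation. At the cost of a constant factor, the network can do the reading itself.

**Theorem 3 (Single-Pass Memorization).** *Let $b,J,K\ge1$ be integers with*

$$L\ge4b(K+1)+2J\qquad\text{and}\qquad2\le N\le2b^2J.$$

*Then every $B\in\{0,1\}^{K\times N}$ is memorizable with $L$ neurons, using integer weights and thresholds of magnitude at most $2^{b+1}$. The weights that depend on $B$ are learned in a single pass by the Hebbian rule (13) below.*

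*Proof.* We specify when each neuron is to fire, and we give a threshold rule that produces its firing at time $t+1$ from the state at time $t$. Times are taken modulo $N$, and unused neurons remain silent.

*The clock.* Write $t\in\{0,\ldots,N-1\}$ as

$$t=s(t)+2b\,g(t)+2b^2j(t),\qquad 0\le s(t)<2b,\quad0\le g(t)<b,\quad0\le j(t)<J.$$

A *frame* is a maximal set of times with the same $g(t)$ and $j(t)$. The clock consists of the following $4b+2J+1$ neurons.

| Neuron | Fires at time $t$ iff | Rule |
|---|---|---|
| $z$ | $t=N-1$ | $\sigma_{s(N-2)}+\gamma_{g(N-2)}+\tau_{j(N-2)}\ge3$ |
| $\sigma_s$ | $s(t)=s$ | $\sigma_{s-1}\pm z\ge1$ |
| $\gamma_g$ | $g(t)=g$ | $\gamma_g-\gamma'_g+\gamma'_{g-1}\pm z\ge1$ |
| $\tau_j$ | $j(t)=j$ | $\tau_j-\tau'_j+\tau'_{j-1}\pm z\ge1$ |
| $\gamma'_g$ | $g(t)=g,\ s(t)=2b-1$ | $\gamma_g+\sigma_{2b-2}-z\ge2$ |
| $\tau'_j$ | $j(t)=j,\ g(t)=b-1,\ s(t)=2b-1$ | $\tau_j+\gamma_{b-1}+\sigma_{2b-2}-z\ge3$ |

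Indices are cyclic. The sign $\pm$ is $+$ for the neuron with index 0 and $-$ otherwise. Without $z$, the left-hand sides for $\sigma,\gamma,\tau$ are the indicators of the digits of the incremented counter. The primed neurons announce the carries, and $z$ resets the counter after $N$ steps.

*The channels.* For $k=1,\ldots,K$, let $x_k(t):=B_{k,t+2}$. Channel $k$ has $2b$ comparators $c_{k,g,e}$ with $0\le g<b$ and $e\in\{0,1\}$, as well as $2b-2$ latches $m_{k,s}$ with $0\le s\le2b-3$, and one visible neuron $v_k$. With $[\cdot]$ denoting an indicator, they are to fire as follows:

$$
\begin{aligned}
c_{k,g,e}(t+1)&=x_k(t)\,[\,g(t)=g,\ s(t)\equiv e \bmod 2\,],\\
m_{k,s}(t)&=x_k(t-s(t)+s)\,[\,s(t)\ge s+2\,],\\
v_k(t)&=B_{k,t}.
\end{aligned}\tag{10}
$$

The total number of neurons is $4b+2J+1+K(4b-1)\le L$.

Let $\bar c_k:=\sum_{g,e}c_{k,g,e}$, so that $\bar c_k(t)=x_k(t-1)=B_{k,t+1}$. The rule for $v_k$ is thus $\bar c_k\ge1$. The rule for $m_{k,s}$ is

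$$2m_{k,s}+\sigma_{s+1}+\bar c_k-3(\sigma_{2b-1}+z)\ge2.$$

It loads bit $s$ of the current frame when $s(t)=s+1$, holds it, and clears it at the end of the frame, as (10) requires.

For the comparators, let $\lambda_s:=2^{b-1-\lfloor s/2\rfloor}$ and

$$W_{k,g,e,j}:=\sum_{t:\ j(t)=j,\ g(t)=g,\ s(t)\equiv e}\lambda_{s(t)}\,x_k(t)\ \in\{0,\ldots,2^b-1\}. \tag{11}$$

With $m_{k,s}:=0$ for $s\ge2b-2$, the rule for $c_{k,g,e}$ is

$$\sum_jW_{k,g,e,j}\,\tau_j-\sum_{s\equiv e}\lambda_s(m_{k,s}+\sigma_s)+2^b\Big(\gamma_g+\sum_{s\equiv e}\sigma_s-2\Big)\ge0. \tag{12}$$

If $g(t)\ne g$ or $s(t)\not\equiv e$, the last term is at most $-2^b$, and the comparator stays silent. Otherwise the last term vanishes, and the latches cancel all digits of (11) that belong to times before $t$. The left-hand side of (12) is then

$$\lambda_{s(t)}\big(x_k(t)-1\big)+\rho,\qquad 0\le\rho<\lambda_{s(t)},$$

where $\rho$ collects the later digits. This is nonnegative if and only if $x_k(t)=1$, which verifies (10).

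*Learning.* Only the weights (11) depend on $B$. By (10), they result from starting at zero and applying the increments

$$\Delta W_{k,g,e,j}=\lambda_{s(t)}\;c_{k,g,e}(t+1)\;\tau_j(t),\qquad t=0,\ldots,N-1. \tag{13}$$

As in [1], the increments use the desired firing pattern. A weight changes only if its presynaptic neuron fires at one step and its postsynaptic neuron is to fire at the next. ∎

## VIII. Memorization Capacity

### A. Capacity per Connection

**Corollary 1.** *For $1\le\alpha\le L^2/1296$,*

$$\frac{\sqrt\alpha}{54}\le\frac{C(L,N)}{L^2}\le O\Big(\min\big\{\sqrt\alpha+\log L,\ \sqrt{\alpha\log(2\alpha)}\big\}\Big).$$

*Proof.* For the lower bound, apply Theorem 3 with $b:=\lceil2\sqrt\alpha\rceil$, $J:=\lfloor L/6\rfloor$, and $K:=\lfloor L/(6b)\rfloor-1$. Since $L\ge36$, we have $J\ge L/8$ and hence $2b^2J\ge N$. Since $b\le3\sqrt\alpha\le L/12$, we have $K\ge L/(18b)$. Thus $C(L,N)\ge KN\ge L^2\sqrt\alpha/54$.

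The first upper bound follows from (2) and (3) with $\Delta=\kappa$.

For the second, let $d\le m\le N$, and cut $A$ into $m$ segments of at most $\lceil N/m\rceil$ columns. Specify the first column of each segment, and then extend all segments in parallel, one column at a time. By (1), each extension has at most $(em/d)^{Ld}$ outcomes. Hence

$$C(L,N)\le Lm+\frac Nm\,Ld\log\frac{em}d .$$

This also holds trivially for $m>N$. Now take $m:=\lceil d\sqrt{\alpha\log(2\alpha)}\rceil$. ∎

The autonomous capacity is therefore $\Theta(\sqrt{N/L})$ bits per connection for $L\log^2L\le N\le L^3/1296$. For $L\le N<L\log^2L$, the bounds differ by a factor $O(\sqrt{\log\log L})$.

### B. Length of Random Firing Sequences

Let $H_{\rm b}$ denote the binary entropy function.

**Corollary 2.** *Fix $0<p<1$ and $\varepsilon>0$, and let $L\to\infty$ with $1\le K=o(L/\log L)$. Every $B\in\{0,1\}^{K\times N}$ is memorizable with $L$ neurons if $L$ is large and*

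$$2\le N\le\frac{1-\varepsilon}{108}\cdot\frac{L^3}{(K+1)^2}.$$

*Conversely, a matrix $B$ with i.i.d. $\operatorname{Ber}(p)$ entries is memorizable with $L$ neurons with probability tending to zero if*

$$N\ge(2+\varepsilon)\frac{L^3}{K^2H_{\rm b}(p)^2}. \tag{14}$$

*Proof.* The first claim is Theorem 3 with $b:=\lfloor L/(6(K+1))\rfloor$ and $J:=\lfloor L/6\rfloor$.

Under (14), we have $\alpha/\log^2L\to\infty$ and $KNH_{\rm b}(p)\ge L^2\sqrt{(2+\varepsilon)\alpha}$. By (2) and (4), at most $2^{(1+o(1))L^2\sqrt{2\alpha}}$ matrices $B$ are memorizable. By the law of large numbers, all matrices outside a set of vanishing probability have probability $2^{-(1+o(1))KNH_{\rm b}(p)}$ each. The second claim follows. ∎

### C. Comparison with the Fully Visible Network

At $K=L$, the expression $L^3/K^2$ equals the length $L$ reached in [1] by multi-pass learning. With $K=\sqrt L$ visible neurons, the optimal length is of order $L^2$. With a single visible neuron it is of order $L^3$, so that neuron emits, at one bit per step, a constant fraction of all the bits that specify the network.

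This gain requires precise synapses. In contrast to the single-pass result of [1], the tolerated disturbance is small compared with the largest weights. Some such precision is unavoidable, since integer parameters of $b$ bits can hold only $O(b)$ bits per connection. Theorem 3 meets this limit up to a constant factor.

## IX. Conclusion

We have shown that the number of bits that a network of $L$ threshold neurons can recall in $N$ steps grows like $L^{3/2}N^{1/2}$, over nearly the whole range from $N=L$ to $N=L^3$. For cued recall, the constant is exactly $\sqrt2$. For autonomous recall, single-pass Hebbian learning achieves the same order, and random firing sequences on $K=o(L/\log L)$ visible neurons can be memorized up to length $\Theta(L^3/K^2)$. We have not determined the exact constant for autonomous recall, nor removed the factor $\sqrt{\log\log L}$ for $N<L\log^2L$.

## Appendix

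### A. Proof of Lemma 1

Write $\hat y:=(y,1)\in\mathbb R^d$. For $p_1,\ldots,p_d\in\mathbb R^d$, let $U(p_1,\ldots,p_d)$ be the set of all $y\in\{0,1\}^L$ for which some $\langle\hat y,p_i\rangle$ is positive and another is negative. Such a set is determined by $2d$ threshold functions, so there are at most $2^{2d^3}$ such sets.

Draw $2d^3r$ points independently from $\mu$. A given set of measure above $1/r$ is missed with probability less than $e^{-2d^3}$. By the union bound, we can fix a sample that meets every set $U(p_1,\ldots,p_d)$ of measure above $1/r$.

Let $\mathcal Z$ consist of the vectors $\hat y$ of the sample and the $d$ unit vectors. Then $|\mathcal Z|\le3d^3r$. The *sign pattern* of $v\in\mathbb R^d$ is the family of signs, in $\{-,0,+\}$, of $\langle z,v\rangle$ for $z\in\mathcal Z$. Fix one representative vector for each sign pattern that occurs.

Consider any neuron $\xi$. There is a nonempty open set of vectors $v$ such that $\langle\hat y,v\rangle$ is positive where $\xi(y)=1$ and negative where $\xi(y)=0$. Choose $v_0$ in this set, outside the span of any $d-1$ representatives.

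For $i=1,2,\ldots$, as long as $v_{i-1}\ne0$, let $p_i$ be the representative of the sign pattern of $v_{i-1}$, and let

$$\lambda_i:=\min_{z\in\mathcal Z:\ \langle z,v_{i-1}\rangle\ne0}\frac{\langle z,v_{i-1}\rangle}{\langle z,p_i\rangle}>0,\qquad v_i:=v_{i-1}-\lambda_ip_i.$$

Let $z_i$ attain the minimum. From $v_{i-1}$ to $v_i$, every sign is either kept or becomes zero, and the sign at $z_i$ becomes zero. In particular, $v_{i-1}$ is orthogonal to $z_1,\ldots,z_{i-1}$ but not to $z_i$.

The $z_i$ are therefore linearly independent, and the process reaches $v_i=0$ after at most $d$ steps. By the choice of $v_0$, it takes exactly $d$ steps. Thus

$$v_0=\sum_{i=1}^d\lambda_ip_i. \tag{15}$$

Define $f(y):=\,?$ on $U(p_1,\ldots,p_d)$. Elsewhere, let $f(y):=1$ if some $\langle\hat y,p_i\rangle$ is positive, and $f(y):=0$ otherwise. By (15), $f$ is a sketch of $\xi$. Since no sign is ever reversed, $U(p_1,\ldots,p_d)$ contains no sample point, so its measure is at most $1/r$.

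It remains to count these sketches. We claim that $f$ is determined by $z_1,\ldots,z_d$ and the signs of the numbers $\langle z_i,v_{i-1}\rangle$. Expand any $z\in\mathcal Z$ in this basis as $z=\sum_{i\le k}c_iz_i$ with $c_k\ne0$. Then $\langle z,v_i\rangle=0$ for $i\ge k$, while

$$\langle z,v_{k-1}\rangle=c_k\langle z_k,v_{k-1}\rangle\ne0 .$$

All $\langle z,v_i\rangle$ with $i<k$ share this sign. The sign patterns of $v_0,\ldots,v_{d-1}$ are thus determined, and so are $p_1,\ldots,p_d$ and $f$. Hence there are at most $(2|\mathcal Z|)^d\le(6d^3r)^d$ sketches. ∎

### B. Proof of Lemma 2

All linear algebra in this proof is over $\mathbb F_q$. A subspace of dimension $i$ contains at most $2^i$ binary vectors, since its elements are determined by $i$ suitable coordinates. Let

$$r:=\lfloor(1-\varepsilon)n\rfloor,\qquad\nu:=(2^n-1)q^{-m}\ge2^{\varepsilon n-1},\qquad\delta:=n^{-4}.$$

Call $Y\in\{0,1\}^{n\times r}$ *regular* if it has rank $r$ and its column space contains at most $\delta\nu$ binary vectors.

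*Step 1: a uniformly random $Y$ is regular with probability $1-o(1)$.*

The first $n_1:=\lfloor(1-\varepsilon/2)n\rfloor$ rows have rank $r$, except with probability at most $\sum_{i<r}2^{i-n_1}=o(1)$. Condition on such rows. There are then at most $2^r$ vectors $c\in\mathbb F_q^r$ for which the first $n_1$ entries of $Yc$ are binary.

Suppose that $c$ has at least $k$ nonzero entries, and let $x$ be a further row of $Y$. By Fourier inversion and Hölder's inequality, for every $a\in\mathbb F_q$,

$$\Pr[\langle x,c\rangle=a]\le\frac1q\sum_{t=0}^{q-1}\prod_{i=1}^r\Big|\cos\frac{\pi tc_i}q\Big|\le\frac1q\sum_{t=0}^{q-1}\Big|\cos\frac{\pi t}q\Big|^k .$$

As $q\to\infty$, the right-hand side tends to $\int_0^1|\cos\pi u|^k\,du$, which is small for large $k$. We can therefore fix $k=k(\varepsilon)$ such that $\Pr[\langle x,c\rangle\in\{0,1\}]\le2^{-4/\varepsilon}$ for large $q$.

At least $\varepsilon n/2$ rows remain. The probability that $Yc$ is binary for any $c$ with at least $k$ nonzero entries is thus at most $2^r2^{-2n}=o(1)$. Outside this event, every binary vector in the column space lies in the span of $k$ columns. There are at most $(2n)^k\le\delta\nu$ such vectors for large $n$.

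*Step 2: comparison with a planted distribution.*

Let $P$ be the uniform distribution of $H$, and let $Z$ be the number of nonzero binary vectors in the kernel of $H$. Any two distinct nonzero binary vectors are linearly independent. Under $P$, the variable $Z$ therefore has mean $\nu$ and variance at most $\nu$, and

$$P[Z<(1-\delta)\nu]\le\frac1{\delta^2\nu}=o(\delta). \tag{16}$$

Let $P'$ be the distribution obtained by drawing a regular $Y$ uniformly and then drawing $H$ uniformly subject to $HY=0$. Every $H$ in the support of $P'$ has the property claimed in the lemma. A given $H$ annihilates at most $Z^r$ regular matrices, so Step 1 gives

$$\frac{P'(H)}{P(H)}\le\frac{Z^rq^{mr}}{(1-o(1))2^{nr}}\le(1+o(1))\Big(\frac Z\nu\Big)^r. \tag{17}$$

By (16) and (17), $P'[Z<(1-\delta)\nu]\le\delta$ for large $n$. Hence $\mathrm E'[(1-Z/\nu)_+]\le2\delta$.

Given $Y$, each vector outside its column space lies in the kernel with probability $q^{-m}$. By regularity, $\mathrm E'[Z/\nu]\le1+\delta$. Together, these two bounds give $\mathrm E'[(Z/\nu-1)_+]\le3\delta$, and Markov's inequality yields

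$$P'[Z/\nu>1+n^{-2}]\le3n^{-2}.$$

On the complementary event, the ratio (17) is at most $(1+o(1))(1+n^{-2})^n=1+o(1)$. The support of $P'$ therefore has probability $1-o(1)$ under $P$. All estimates are uniform in $m$. ∎
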